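# Limits of Bayesian Classification of Multiclass Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the misclassification rate of Bayesian classifiers in correctly specified multinomial models with a functional covariate. The coefficient functions have smoothness $\alpha$. The covariate distribution is arbitrary, apart from an $L_1$ bound and a margin condition with exponent $\kappa$. For the multinomial logistic model we prove two lower bounds that put no restriction on the form of the prior. First, if $\kappa>0$, a posterior that contracts at the optimal rate must classify at a polynomially suboptimal rate. This also holds in the unordered probit model when $\alpha>1/2$. Second, if $\alpha<\kappa/(2+\kappa)$, no prior with a uniformly consistent posterior attains the minimax misclassification rate, even when it is chosen with knowledge of $\alpha$, $\kappa$ and the sample size. A finite random series prior attains both bounds up to logarithmic factors when $\alpha\ge1/2$ or $\kappa\ge2$. In that range this determines the best Bayesian rate and the whole trade-off between estimation and classification.

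## 1. Introduction

A curve is often classified by applying a multinomial model to its inner products with unknown coefficient functions. Li and Ghosal (2018) equipped such models with the finite random series priors of Shen and Ghosal (2015). For coefficients of smoothness $\alpha$, they obtained the posterior contraction rate $n^{-\alpha/(2\alpha+1)}$ up to logarithmic factors. They named the misclassification rate as the main object of interest, and used contraction as the route to it. Contraction is also the criterion in van der Vaart and van Zanten (2008) and in Dolmeta and Giordano (2025). Gadat et al. (2020) and Wang et al. (2021) found minimax classification rates for Gaussian curves by non-Bayesian methods. Audibert and Tsybakov (2007) treated smooth class probabilities under the margin condition of Mammen and Tsybakov (1999), and reached the minimax rate by minimizing the training error over a net. Syring and Martin (2023) obtained rates under margin conditions by replacing the likelihood with a loss.

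Several limitations of Bayesian procedures are known. Grünwald and Langford (2007) showed that Bayesian classifiers can be inconsistent under misspecification. Bickel and Ritov (2003) and Hoffmann et al. (2015) studied how far one estimator or posterior can serve several losses. The closest work to ours is that of Robins and Ritov (1997) and Ritov et al. (2014). They showed that a prior which ignores the covariate distribution can estimate a functional badly, while a procedure that is given information on that distribution succeeds. We borrow their device of a regression function that oscillates together with the design. In our problem no procedure is told the covariate distribution, and the task is prediction itself.

In this paper we ask how well any posterior can classify in the setting of Li and Ghosal. Let $R_n$ be the worst-case excess misclassification rate under a margin condition with exponent $\kappa$, and put
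$$
\gamma=\frac{2\alpha(1+\kappa)}{2+\kappa},\qquad \nu_0=\frac1{2\alpha+1},\qquad \nu_1=\frac1{2\alpha+2/(2+\kappa)},\qquad \nu_2=\frac1{1+\alpha}. \tag{1.1}
$$
The minimax rate is $n^{-\gamma\nu_1}$. For the multinomial logistic model we prove the following.

1. Every prior whose posterior contracts at a polynomial rate $\epsilon_n$ has $R_n\gtrsim(n\epsilon_n^2)^{-\gamma}$ (Theorem 2). Optimal contraction therefore limits the classifier to the rate $n^{-\gamma\nu_0}$.
2. Every prior with a uniformly consistent posterior has $R_n\gtrsim n^{-\gamma\nu_2}$ (Theorem 3). This is slower than the minimax rate exactly when $\alpha<\kappa/(2+\kappa)$.
3. If $\alpha\ge1/2$ or $\kappa\ge2$, these two bounds and the minimax bound are the only obstructions, up to logarithmic factors (Theorem 1). The best Bayesian rate is then $n^{-\gamma\min(\nu_1,\nu_2)}$.

For example, take $\alpha=1/2$ and $\kappa=6$. Up to logarithmic factors, the minimax rate is $n^{-7/10}$, the best Bayesian rate is $n^{-7/12}$, and an optimally contracting posterior cannot improve on $n^{-7/16}$.

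Section 2 describes the models and the minimax rate. Section 3 constructs the prior that attains the bounds. Section 4 proves the lower bounds. Section 5 combines the results, treats unknown $\alpha$ and $\kappa$, and lists the cases that remain open.

## 2. Model

Let $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ be i.i.d., where $X_i\sim G$ is a curve on $[0,1]$, $Y_i\in\{1,\dots,K\}$, and $K\ge2$ is fixed. For $\beta=(\beta_1,\dots,\beta_{K-1})$, call $\langle\beta,x\rangle=\int\beta(t)x(t)\,dt\in\mathbb R^{K-1}$ the *index* of $x$. The class probabilities are $\pi(x)=p(\langle\beta,x\rangle)$, where $p=(p_1,\dots,p_K)$ is one of the links below. We put $\ell_k=-\log p_k$, and $\eta_K=0$ for every index $\eta$.

The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the vector of ones. The symbols $\lesssim$ and $\asymp$ denote relations that hold for large $n$, up to constants free of $n$ and of the true distribution.

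### 2.1. Multinomial Logistic Model

Here $\ell_k(\eta)=\Psi(\eta)-\eta_k$, where $\Psi(\eta)=\log\sum_{k\le K}e^{\eta_k}$. The derivatives of $\Psi$ are polynomials in $p$, so they are bounded and $p$ is Lipschitz. Clearly
$$
p_l(\eta)-p_k(\eta)\gtrsim\min(\eta_l-\eta_k,1)\qquad\text{if }\eta_l=\max_j\eta_j. \tag{2.1}
$$
The vector $(p_1,\dots,p_{K-1})$ is the gradient of a convex function with positive definite Hessian. Hence, for $\eta$ in a bounded set and all $z$,
$$
\sum_{k<K}z_k\{p_k(\eta+z)-p_k(\eta)\}\gtrsim\min(|z|^2,|z|),\qquad |p(\eta+z)-p(\eta)|\gtrsim\min(|z|,1). \tag{2.2}
$$

### 2.2. Unordered Multinomial Probit Model

Here $Y$ maximizes $\eta_k+\varepsilon_k$, with independent standard normal $\varepsilon_k$. The link is smooth and Lipschitz, and (2.1) and (2.2) remain true. Indeed, the function $\mu=\phi/\Phi$ has a negative derivative, and
$$
p_l-p_k=\int\{\mu(t-\eta_l)-\mu(t-\eta_k)\}\prod_{j\le K}\Phi(t-\eta_j)\,dt .
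$$
Restricting the integral to $[\eta_l,\eta_l+1]$ gives (2.1). Also, $(p_1,\dots,p_{K-1})$ is the gradient of $\mathrm E\max_k(\eta_k+\varepsilon_k)$. The Hessian of this function has negative off-diagonal entries and positive row sums, so it is positive definite. This gives (2.2).

### 2.3. Classification Rules

Let $\beta_0$ and $\pi_0$ be the true values, and let $\Delta(x)$ be the difference between the two largest entries of $\pi_0(x)$. For $\alpha>0$ and $\kappa\ge0$, let $\mathcal P$ be the set of pairs $(G,\beta_0)$ such that
$$
\|X\|_1\le1\ \text{a.s.},\qquad \max_k\|\beta_{0k}\|_{C^\alpha}\le B,\qquad G(\Delta\le t)\le C_0t^\kappa\ \text{ for all }t>0 .
$$
Here $C^\alpha$ is the Hölder space, $C_0\ge2^\kappa$ is fixed, and $B$ is a fixed constant that is large enough in terms of $K$ and $\alpha$. The excess misclassification rate of a rule $g$, and the risk of a trained rule $\hat g$, are
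$$
\mathcal E(g)=\mathrm E_X\{\max_k\pi_{0k}(X)-\pi_{0,g(X)}(X)\},\qquad R_n=\sup_{\mathcal P}\mathrm E\,\mathcal E(\hat g).
$$

A *prior* $\Pi$ is any probability distribution for $\beta$. It may depend on $n$ and on $\mathcal P$, but not on $G$ or the data. The *Bayes rule* assigns $x$ to the class with the largest posterior mean of $\pi_k(x)$. The *voting rule* assigns $x$ to the class most likely, under the posterior, to maximize $\pi_k(x)$. Ties go to the smallest label. All our results on priors hold for both rules.

As in Li and Ghosal (2018), let $d^2(\pi,\pi_0)=\mathrm E_X|\pi(X)-\pi_0(X)|^2$. The posterior *contracts at rate* $\epsilon_n$ if
$$
\sup_{\mathcal P}\mathrm E\,\Pi\{d(\pi,\pi_0)>M_n\epsilon_n\mid\mathcal D_n\}\to0\qquad\text{for every }M_n\to\infty .
$$
It is *consistent* if the same holds with every fixed positive number in place of $M_n\epsilon_n$.

### 2.4. Minimax Rate

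The results of this subsection are multiclass versions of those in Section 4 of Audibert and Tsybakov (2007).

**Lemma 1.** *If $\hat g$ minimizes the training error among fixed rules $g_1,\dots,g_J$, where $J\ge2$, then on $\mathcal P$,*
$$
\mathrm E\,\mathcal E(\hat g)\lesssim\min_j\mathcal E(g_j)+(n^{-1}\log J)^{(1+\kappa)/(2+\kappa)}.
$$

*Proof.* Let $g_0$ be the optimal rule. For all $t>0$ we have $G(g\ne g_0)\le C_0t^\kappa+\mathcal E(g)/t$. Hence the difference of the losses of $g$ and $g_0$ has variance $\lesssim\mathcal E(g)^{\kappa/(1+\kappa)}$. Put $z=(y+\log J)/n$. By the Bernstein and Young inequalities, with probability at least $1-2e^{-y}$, the empirical mean of this difference is within $\mathcal E(g_j)/2+C(z^{(1+\kappa)/(2+\kappa)}+z)$ of $\mathcal E(g_j)$ for every $j$. Compare $\hat g$ with the best $g_j$, and integrate over $y$. ∎

All our lower bounds use the following curves. Let $f\ge0$ be a smooth bump supported in $(0,1)$, with $\int f^2=4\int f>0$. Rescale its argument to obtain copies on $[0,1/4]$, on $[1/4,1/2]$, and on $N$ equal subintervals of $[1/2,1]$. Let $u,v,\psi_1,\dots,\psi_N$ be the multiples of these copies that have integral $1/4$. Write
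$$
c=\langle\beta,u\rangle,\qquad b=\langle\beta,v\rangle,\qquad\theta_j=\langle\beta,\psi_j\rangle. \tag{2.3}
$$
If $\beta$ is a linear combination of the copies, these vectors are its coefficients. Define $c_*=-\Lambda\mathbf 1$ by $p_K(c_*)=0.99$. For large $B$, the combinations with $c=c_*$, $b\in\{0,\mathbf 1\}$ and $N^\alpha\max_j|\theta_j|$ below a small constant lie in the Hölder ball.

**Proposition 1.** *In both models, $\inf_{\hat g}R_n\asymp n^{-\gamma\nu_1}=n^{-(1+\kappa)\alpha/\{(2+\kappa)\alpha+1\}}$.*

*Proof.* Define $h$ by $nh^{2+\kappa+1/\alpha}=1$, so that the stated rate is $h^{1+\kappa}$. The Hölder ball has an $h$-net in the supremum norm with log-cardinality $\lesssim h^{-1/\alpha}$. The rule given by the point of the net nearest to $\beta_0$ loses $O(h)$ at each $x$, and it differs from $g_0$ only where $\Delta\lesssim h$. Lemma 1 gives the upper bound.

For the lower bound, take a small constant $a$ and $N=\lfloor ah^{-1/\alpha}\rfloor$. Let $G$ put mass $ah^\kappa/N$ on each $\psi_j$ and the rest on $u$. Let $c=c_*$, $b=0$ and $\theta_j=\pm h(1,2,\dots,K-1)$. By (2.1), $\Delta(\psi_j)\asymp h$, so these distributions belong to $\mathcal P$. Changing one sign changes the best class at $\psi_j$, and changes the law of the sample by $O(nh^{2+\kappa}/N)=O(1)$ in Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives $R_n\gtrsim h^{1+\kappa}$. ∎

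## 3. Finite Random Series Prior

Fix an integer $\bar\alpha\ge\alpha$. Let $\varphi_{lj}$, $j\le2^l+\bar\alpha-1$, be the B-splines of order $\bar\alpha$ on $2^l$ equal intervals. Consider the prior
$$
\beta_k=\sum_{l=0}^L\tau_l\sum_j\xi_{klj}\varphi_{lj},\qquad \xi_{klj}\overset{\text{iid}}\sim\mathrm N(0,1),\qquad \tau_l^2\asymp n^{-1}2^{l}\,2^{2\alpha(L-l)}. \tag{3.1}
$$
The spline spaces are nested, so this is a finite random series in the B-splines of level $L$ with a multivariate normal prior on the coefficients. Rescaled Gaussian priors go back to van der Vaart and van Zanten (2007), and the idea that classification calls for undersmoothing goes back to Friedman (1997). Put $\nu_3=1/\{1+4\alpha/(2+\kappa)\}$.

**Theorem 1.** *In the logistic model, let $\nu_0\le\nu\le\min(\nu_1,\nu_2,\nu_3)$ and $2^L\asymp n^\nu$. Under the prior (3.1), the posterior contracts at rate $n^{-(1-\nu)/2}\log n$, and*
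$$
R_n\lesssim n^{-\gamma\nu}(\log n)^{1+\kappa}.
$$

*Proof.* In this proof let $N=2^L$, $A=nN^{-2\alpha}$ and $h=(A/n)^{1/(2+\kappa)}$. Then $h^{1+\kappa}=N^{-\gamma}$ and $\tau_l^2\asymp2^{l(1-2\alpha)}/A$. The four restrictions on $\nu$ say, in order, that
$$
A\lesssim N,\qquad A^{-\alpha}\lesssim h,\qquad N^{1-\alpha}\lesssim A,\qquad N/n\lesssim h^2 .
$$
Geometric sequences are monotone, so for some $c_1>0$,
$$
\sum_l\tau_l^2\lesssim n^{-c_1},\qquad 2^l\tau_l^2\lesssim A,\qquad \tau_l^2\lesssim h^2\ \text{ if }2^l\ge A. \tag{3.2}
$$

Write $\langle\beta,X_i\rangle=Z_i\xi$. B-splines are nonnegative and sum to one, so the columns of $Z_i$ at level $l$ have total squared norm $\lesssim\tau_l^2$. Splines of level $l$ approximate $\beta_0$ uniformly within $O(2^{-l\alpha})$, and B-spline coefficients are bounded by a constant times the supremum norm (de Boor, 2001, Chapters XI and XII). Telescoping these approximations gives a vector $\xi^*$ with
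$$
|\xi^*|^2\lesssim\sum_l2^{l(1-2\alpha)}\tau_l^{-2}\lesssim A\log n,\qquad |Z_i\xi^*-\eta_{0i}|\lesssim N^{-\alpha}, \tag{3.3}
$$
where $\eta_{0i}=\langle\beta_0,X_i\rangle$.

*Step 1: adding the test point to the sample.* Let $e(x)^2$ be the posterior mean of $|\pi(x)-\pi_0(x)|^2$ given $\mathcal D_n$. Either rule loses at most $2Ke(x)$ at $x$. For the voting rule, this is because the chosen class receives at least $1/K$ of the votes. Thus, for every $t>0$,
$$
\mathrm E\,\mathcal E(\hat g)\lesssim t^{1+\kappa}+\mathrm E[e(X)1\{e(X)>t\}],\qquad \mathrm E\int d^2(\pi,\pi_0)\,d\Pi(\cdot\mid\mathcal D_n)=\mathrm E\,e(X)^2. \tag{3.4}
$$
Let $e_i$ be the analogue of $e(X_i)$ for the same prior and $n+1$ observations. The posterior given $\mathcal D_n$ is a mixture of the $K$ posteriors obtained by adding $X_{n+1}$ with each possible label. So $e(X_{n+1})\le e_{n+1}$ for at least one label. Every label has true probability bounded away from zero. Hence, for nondecreasing $F\ge0$,
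$$
\mathrm EF(e(X))\lesssim\mathrm EF(e_{n+1})=\frac1{n+1}\sum_{i\le n+1}\mathrm EF(e_i). \tag{3.5}
$$
From now on we condition on $X_1,\dots,X_{n+1}$.

*Step 2: leverages.* Put $\lambda_i=\operatorname{tr}\{Z_i(I+\sum_jZ_j^TZ_j)^{-1}Z_i^T\}$, and number the observations so that $\lambda_i$ is nonincreasing. Let $S=\sum_{i\le k}Z_i^TZ_i$. The matrix $S(I+S)^{-1}$ is dominated by both $I$ and $S$. Taking its trace level by level gives
$$
k\lambda_k\le\sum_{i\le k}\lambda_i\le\operatorname{tr}\{S(I+S)^{-1}\}\lesssim\sum_l\min(2^l,k\tau_l^2).
$$
Note that $\sum_k\min(2^l/k,\tau_l^2)^2\le2^{l+1}\tau_l^2$. By (3.2) and the Cauchy–Schwarz inequality,
$$
\lambda_1\lesssim n^{-c_1},\qquad\sum_i\lambda_i\lesssim N,\qquad\sum_i\lambda_i^2\lesssim A\log^2n. \tag{3.6}
$$
Taking $k_0=\lceil A/h^2\rceil$ and splitting the levels at $2^l=A$ gives
$$
\sum_{i\le k_0}\lambda_i\lesssim A\log n,\qquad\lambda_{k_0}\lesssim h^2\log n. \tag{3.7}
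$$

*Step 3: comparison with a Gaussian law.* The posterior density of $\xi$ is proportional to $e^{-U}$, where $U(\xi)=|\xi|^2/2+\sum_i\ell_{Y_i}(Z_i\xi)$. Put $H_i=\nabla^2\Psi(\eta_{0i})$, $H=I+\sum_iZ_i^TH_iZ_i$ and
$$
V(\xi)=\tfrac12(\xi-\xi^*)^TH(\xi-\xi^*)+\sum_i\nabla\ell_{Y_i}(\eta_{0i})^TZ_i(\xi-\xi^*).
$$
Given the data, let $\xi'$ have density proportional to $e^{-V}$, and put $a_i=Z_i(\xi'-\xi^*)$. Then $a_i$ is the sum of $-Z_iH^{-1}\sum_jZ_j^T\nabla\ell_{Y_j}(\eta_{0j})$ and an independent $\mathrm N(0,Z_iH^{-1}Z_i^T)$ vector. The scores are independent, centered and bounded, and $H\gtrsim I+\sum_jZ_j^TZ_j$. Hoeffding's inequality therefore gives
$$
\mathrm E\exp(c_2|a_i|^2/\lambda_i)\le2 \tag{3.8}
$$
for some $c_2>0$, with $a_i=0$ if $\lambda_i=0$.

Given the data, we can couple $\xi'$ with a posterior draw $\xi$ so that
$$
\mathrm E\{\nabla U(\xi)-\nabla V(\xi')\}^T(\xi-\xi')\le1. \tag{3.9}
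$$
This follows from the standard synchronous coupling (see, e.g., Huggins and Zou, 2017). Run the stationary Langevin diffusions with drifts $-\nabla U$ and $-\nabla V$, both of which are Lipschitz, on the same Brownian motion. The time derivative of their squared distance is $-2$ times the inner product in (3.9). The average over $[0,T]$ of the mean of this inner product is therefore at most a constant divided by $T$. Take the pair at a uniform time in $[0,T]$, with $T$ large.

Put $\zeta=\xi-\xi'$ and $b_i=Z_i\zeta$. Direct calculation gives $\nabla U(\xi')-\nabla V(\xi')=\xi^*+\sum_iZ_i^Tr_i$, where
$$
r_i=\nabla\Psi(Z_i\xi')-\nabla\Psi(\eta_{0i})-H_ia_i,\qquad |r_i|\lesssim N^{-\alpha}+|a_i|^2 .
$$
With $\Gamma_i=b_i^T\{\nabla\Psi(Z_i\xi'+b_i)-\nabla\Psi(Z_i\xi')\}\ge0$, inequality (3.9) yields
$$
\mathrm E\Big(|\zeta|^2+\sum_i\Gamma_i\Big)\le1+\mathrm E\Big(\tfrac12|\xi^*|^2+\tfrac12|\zeta|^2+\sum_i|r_i||b_i|\Big).
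$$
If $|a_i|$ is below a small constant, (2.2) gives $\Gamma_i\gtrsim\min(|b_i|^2,|b_i|)$, and hence $|r_i||b_i|\le\Gamma_i/2+C|r_i|^2$. Otherwise we use $|b_i|\le|\zeta|$ to get $|r_i||b_i|\le|\zeta|^2/(2n+2)+(n+1)|r_i|^2$. By (3.6) and (3.8), this second case has probability smaller than any power of $1/n$, and so does its contribution to $\mathrm E|r_i|^2$. It follows that
$$
\sum_i\mathrm E\min(|b_i|^2,1)\lesssim1+|\xi^*|^2+nN^{-2\alpha}+\sum_i\lambda_i^2\lesssim A\log^2n. \tag{3.10}
$$

*Step 4: conclusion.* Let $\bar a_i^2$ and $\bar b_i^2$ be the means, given the data, of $|a_i|^2$ and $\min(|b_i|^2,1)+N^{-2\alpha}$. Then $e_i\lesssim\bar a_i+\bar b_i$. By Jensen's inequality, $\bar a_i$ also satisfies (3.8). Thus $\sum_i\mathrm Ee_i^2\lesssim N+A\log^2n\lesssim N\log^2n$, and (3.4) and (3.5) give the contraction rate.

Next take $t=C_1h\log n$, with $C_1$ large. For a constant $C$ that does not depend on $C_1$,
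$$
e_i1\{e_i>t\}\lesssim t^{-1}\big(\bar b_i^2+\bar a_i^21\{\bar a_i>t/C\}\big).
$$
By (3.7) and (3.8), the means of $\bar a_i^21\{\bar a_i>t/C\}$ add up to $O(A\log n)$ over $i\le k_0$, and to $O(1)$ over $i>k_0$. Together with (3.4), (3.5) and (3.10), this gives
$$
R_n\lesssim t^{1+\kappa}+A\log^2n/(nt)\lesssim(h\log n)^{1+\kappa}.\qquad∎
$$

## 4. Misclassification Rate of an Arbitrary Prior

Both lower bounds have the form $R_n\gtrsim N_0^{-\gamma}$, where $N_0\ge n^{\nu_0}$ and $N_0\log n=o(n)$. We argue by contradiction. Throughout the section, suppose that the posterior is consistent and that
$$
R_n=o(N_0^{-\gamma}) \tag{4.1}
$$
along a subsequence. All limits are taken along it. Proposition 1 implies $N_0=o(n^{\nu_1})$, so $nN_0^{-2\alpha}\to\infty$. For a sequence $\omega\to\infty$, put
$$
N=\lceil\omega N_0\rceil,\quad\delta=\frac{N^{-\alpha}}\omega,\quad h=\delta^{2/(2+\kappa)},\quad w=\frac{h^\kappa}{\omega^{1+\kappa}},\quad m=\frac{(1-2w)n}{4N},\quad A=\delta^2mN .
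$$
Thus $A\asymp n\delta^2$ and $nwh^2=o(A)$. We let $\omega$ grow so slowly that
$$
nwh^2\to\infty,\qquad m/\log n\to\infty,\qquad R_n=o(wh/\omega). \tag{4.2}
$$

We use the curves and coordinates of (2.3). Put $v'=v+u/\Lambda$ and $b'=\langle\beta,v'\rangle=b+c/\Lambda$. Let $s_1,\dots,s_N$ be independent uniform signs, and let $0\le\rho=o(\delta)$. The table defines the covariate distribution in two experiments, with $j\le N$ and $\sigma=\pm1$.

| Type | Probability | Curve in Experiment 0 | Curve in Experiment 1 |
|---|---|---|---|
| carrier $(j,\sigma)$ | $m/n$ | $u+\sigma\psi_j-\rho v$ | $u+\sigma(\psi_j+s_j\delta v)+\rho v'$ |
| control | $(1-2w)/2$ | $u+\rho v$ | $u-\rho v'$ |
| probe $\sigma$ | $w$ | $h(u/\omega+\sigma v)$ | $h(u/\omega+\sigma v')$ |

The true value of $(c,b,\theta_j)$ is $(c_*,0,0)$ in Experiment 0. It is $(c_*,\mathbf 1,-s_j\delta\mathbf 1)$ in Experiment 1, where consequently $b'=0$.

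In both experiments the true index is $c_*$ at carriers and controls, where $\Delta\ge0.98$. At the probes it is $hc_*/\omega$, so class $K$ is best there and $\Delta\asymp h/\omega$. Since $w=o\{(h/\omega)^\kappa\}$, both experiments belong to $\mathcal P$ for large $n$ and every $s$.

We can therefore use *the same types and labels* in both experiments, drawn independently of $s$. Let $Q_0$ and $Q_1$ be the two posteriors. Note that $Q_0$ does not depend on $s$. By (4.2) and the Chernoff bound, the number $n_{j\sigma}$ of carriers of type $(j,\sigma)$ is $m\{1+o_P(1)\}$, uniformly in $j$ and $\sigma$.

To classify the probes correctly, a posterior must locate $b$. The construction makes this hard in two ways. A prior that shrinks the $\theta_j$, and does not know $s$, reads the carriers of Experiment 1 as evidence that $b=0$. A prior that does not shrink them incurs the incidental parameter bias of Neyman and Scott (1948). That bias separates carriers from controls, and when $\rho>0$ it is again attributed to $b$.

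**Lemma 2.** *There is a nonrandom sequence $\varepsilon_n\to0$ such that the sets*
$$
S_0=\{|c-c_*|+|b|\le\varepsilon_n\},\qquad S_1=\{|c-c_*|+|b-\mathbf 1|\le\varepsilon_n\}
$$
*satisfy $Q_0(S_0)\to1$ and $Q_1(S_1)\to1$ in probability.*

*Proof.* Fix an experiment with posterior $Q$, a probe $x$, and a class $l<K$. By (4.2), $x$ is assigned to class $K$ with probability tending to one.

Change $k=\lfloor\sqrt{nw}\rfloor$ of the labels observed at $x$ from $K$ to $l$, which is possible with probability tending to one. We claim that $x$ is still assigned to class $K$ with probability tending to one. The rule depends only on $s$ and the counts of types and labels. Condition on everything except the split between labels $l$ and $K$ at $x$. The number of labels $l$ is then binomial, with success probability tending to $1/2$ and, with high probability, of order $nw$ trials. By the de Moivre–Laplace local theorem, its shift by $k$ has a law contiguous to its own. This proves the claim.

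The modified posterior is proportional to $(\pi_l/\pi_K)^k\,dQ$, where $\pi=\pi(x)$. If the Bayes rule selects $K$, then $\int(\pi_l-\pi_K)(\pi_l/\pi_K)^k\,dQ\le0$. Therefore
$$
\int(\pi_l-\pi_K)_+\,dQ\le\int(\pi_K-\pi_l)_+(\pi_l/\pi_K)^k\,dQ\le\max_{0\le r\le1}(1-r)r^k\le1/k .
$$
If the voting rule selects $K$, the modified posterior gives $\{\pi_l\le\pi_K\}$ mass at least $1/K$, so $\int(\pi_l/\pi_K)^k\,dQ\le K$. Bernoulli's inequality then gives $\int(\pi_l-\pi_K)_+\,dQ\le K/k$.

Now $1/k=o(h)$. By (2.1), with posterior probability tending to one, every coordinate of the index is at most $o(h)$ at both probes. In Experiment 0 this implies $|b|\le|c|/\omega+o(1)$. Consistency at the control curve and (2.2) give $c+\rho b=c_*+o(1)$. Hence $c=c_*+o(1)$ and $b=o(1)$. In Experiment 1 the same argument gives $c=c_*+o(1)$ and $b'=o(1)$, that is, $b=\mathbf 1+o(1)$. ∎

Let $F_s(\beta)$ be the log-likelihood of the carriers and controls in Experiment 1, minus the same quantity in Experiment 0.

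**Lemma 3.** *Let $T_0\subset S_0$ and $T_1\subset S_1$ be nonrandom sets with $Q_0(T_0)\to1$ and $Q_1(T_1)\to1$ in probability. Suppose that, uniformly on $T_0\cup T_1$,*
$$
F_s=W_0+\sum_{j=1}^Ns_jW_j+o_P(A), \tag{4.3}
$$
*where the $W_j$ are bounded functions of $\beta$ that may depend on the types and labels, but not on $s$. Then there are no constants $a_1>a_0$ such that, with probability tending to one,*
$$
W_0\ge-a_0A\ \text{ on }T_0,\qquad W_0+\frac12\sum_{j=1}^NW_j^2\le-a_1A\ \text{ on }T_1. \tag{4.4}
$$

*Proof.* On $S_0\cup S_1$, the probes have index $O(h)$ in either experiment. At each probe, the scores $\nabla\ell_{Y_i}(0)$ add up to $O(nwh)+O_P(\sqrt{nw})$. By Taylor expansion at $0$, the probes contribute $O_P(nwh^2)=o_P(A)$ to the log-likelihood ratio of the experiments. So on $T_0\cup T_1$, the density $dQ_1/dQ_0$ is proportional to $e^{W+o_P(A)}$, where $W=W_0+\sum_js_jW_j$.

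Condition on types and labels that satisfy (4.4). Since $\cosh x\le e^{x^2/2}$, the mean over $s$ of $\int_{T_1}e^W\,dQ_0$ is at most $e^{-a_1A}$. By Markov's inequality, this integral is at most $e^{-a_1A+\sqrt A}$ with probability tending to one.

The average of $W$ under $Q_0(\cdot\mid T_0)$ is affine in $s$. It is therefore at least its mean with probability at least $1/2$. On that event, Jensen's inequality gives $\int_{T_0}e^W\,dQ_0\ge Q_0(T_0)e^{-a_0A}$. Hence, with probability at least $1/2-o(1)$,
$$
Q_1(T_1)\le Q_1(T_1)/Q_1(T_0)\le e^{-(a_1-a_0)A+o(A)}\to0 .
$$
This contradicts $Q_1(T_1)\to1$. ∎

Below, $(j_i,\sigma_i)$ is the type of carrier $i$, $\eta_i=c+\sigma_i\theta_{j_i}$, and sums over $i$ run over the carriers.

### 4.1. Priors with a Given Contraction Rate

**Theorem 2.** *Let $\epsilon_n\ge n^{-\alpha/(2\alpha+1)}$ and $\epsilon_n^2\log n\to0$. Consider the logistic model, or the unordered probit model with $n\epsilon_n^4\to0$. For every prior whose posterior contracts at rate $\epsilon_n$,*
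$$
R_n\gtrsim(n\epsilon_n^2)^{-\gamma}.
$$

*Proof.* Assume (4.1) with $N_0=n\epsilon_n^2$, and take $\rho=0$. Put $e_{j\sigma}=|p(c+\sigma\theta_j)-p(c_*)|$ and
$$
T_k=S_k\cap\Big\{\sum_{j,\sigma}e_{j\sigma}^2\le\omega^{-1/4}N/m\Big\},\qquad k=0,1.
$$
In Experiment $k$ we have $N^{-1}\sum e_{j\sigma}^2\lesssim d^2(\pi,\pi_0)+\delta^2$ on $S_k$. Also $m\epsilon_n^2\le1/\omega$ and $m\delta^2\le1/\omega$. Contraction with $M_n=\omega^{1/4}$ and Lemma 2 give $Q_k(T_k)\to1$.

On $T_0\cup T_1$, the third derivatives of $\ell_y$ are uniformly bounded near every $\eta_i$. Moreover, the first two derivatives at $\eta_i$ differ from their values at $c_*$ by $O(e_{j_i\sigma_i})$. In the logistic model, this holds because the derivatives are polynomials in $p$. In the probit model, $N/m\lesssim\omega^2n\epsilon_n^4\to0$ if $\omega$ grows slowly, and (2.2) gives $|\eta_i-c_*|\lesssim e_{j_i\sigma_i}=o(1)$. Taylor expansion yields
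$$
F_s=-\delta\sum_i\sigma_is_{j_i}b^T\nabla\ell_{Y_i}(\eta_i)-\frac{\delta^2}2\sum_ib^T\nabla^2\ell_{Y_i}(\eta_i)b+O(n\delta^3).
$$
Let $I_*$ be the Fisher information of $p$ at $c_*$, which is positive definite. We have $\sum_i\sigma_is_{j_i}\nabla\ell_{Y_i}(c_*)=O_P(\sqrt n)$ and $\sum_i\nabla^2\ell_{Y_i}(c_*)=2mN\{I_*+o_P(1)\}$. Since also $\sum e_{j\sigma}=o(N)$, relation (4.3) holds with
$$
W_0=-A\,b^TI_*b,\qquad W_j=-\delta\sum_{i:j_i=j}\sigma_ib^T\{\nabla\ell_{Y_i}(\eta_i)-\nabla\ell_{Y_i}(c_*)\}.
$$
With probability tending to one, $\sum_{j\ge1}W_j^2\lesssim\delta^2m^2\sum e_{j\sigma}^2=o(A)$. So (4.4) holds with $a_0=\mathbf 1^TI_*\mathbf 1/3$ and $a_1=2a_0$, contrary to Lemma 3. ∎

### 4.2. Priors with a Consistent Posterior

Without a contraction rate we have no useful bound on the $\theta_j$. We will choose $\rho$ so that (4.4) holds for all their values. This rests on a property of the logistic link.

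**Lemma 4.** *Let $d_\pm=\nabla\Psi(c\pm\theta)-\nabla\Psi(c)$ and $D=\mathbf 1^T(d_++d_-)$. For $c$ in a neighborhood of $c_*$ and all $\theta\in\mathbb R^{K-1}$, we have $D\ge0$ and*
$$
\{\mathbf 1^T(d_+-d_-)\}^2\le D\{\min(D,1)+0.0405\},\qquad|d_+|^2+|d_-|^2+|d_++d_-|\lesssim D .
$$

*Proof.* Put $q=1-p_K(c)$ and $x_\pm=\mathbf 1^Td_\pm$, so that $1-p_K(c\pm\theta)=q+x_\pm$. The odds against class $K$ are $\Omega(\eta)=\sum_{k<K}e^{\eta_k}$. The Cauchy–Schwarz inequality gives $\Omega(c+\theta)\Omega(c-\theta)\ge\Omega(c)^2$. Thus, if one of $x_\pm$ is negative, the other is positive. Clearing denominators in the same inequality gives
$$
q(1-q)D+(1-2q)x_+x_-\ge0 .
$$
If both $x_\pm$ are nonnegative, then $(x_+-x_-)^2\le D\min(D,1)$. Otherwise $0<D<1$ and
$$
(x_+-x_-)^2=D^2-4x_+x_-\le D^2+\frac{4q(1-q)}{1-2q}D .
$$
The fraction is less than $0.0405$ for $q$ near $0.01$. This proves the first inequality, and it implies $x_+^2+x_-^2\le2D$.

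If $D$ is small, Taylor expansion of $q\mapsto q/(1-q)$ now gives
$$
D\gtrsim\Omega(c+\theta)+\Omega(c-\theta)-2\Omega(c)=2\sum_{k<K}e^{c_k}(\cosh\theta_k-1)\gtrsim|\theta|^2 .
$$
So $D\gtrsim\min(|\theta|^2,1)$ for all $\theta$. The second inequality follows because the derivatives of $\Psi$ are bounded. ∎

**Theorem 3.** *In the logistic model, for every prior whose posterior is consistent,*
$$
R_n\gtrsim n^{-\gamma\nu_2}=n^{-\frac{2\alpha}{1+\alpha}\cdot\frac{1+\kappa}{2+\kappa}} .
$$

*Proof.* Assume (4.1) with $N_0=n^{1/(1+\alpha)}$. Then $\delta m\le nN_0^{-1-\alpha}/\omega\to0$, so we may take
$$
\rho=\tfrac23\delta^2m=o(\delta).
$$
Let $T_k=S_k$, and let $d_{j\pm}$ and $D_j$ be the quantities of Lemma 4 for $\theta_j$.

Expand both log-likelihoods to second order, around $\eta_i$ at the carriers and around $c$ at the controls. The quadratic terms involving $\rho$ and the remainders are $O(n\rho\delta+n\delta^3)=o(A)$.

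In the linear terms, write the gradient at carrier $i$ as $\nabla\ell_{Y_i}(c)+d_{j_i\sigma_i}$. Carriers and controls have equal total mass and the same label distribution, and the signs $\sigma_i$ are symmetric. Therefore the signed sums of the vectors $\nabla\ell_{Y_i}(c)$ that arise are $O_P(\sqrt n)$. This is uniform in $c$, because $\nabla\ell_y(c)-\nabla\ell_y(c_*)$ is bounded and free of $y$. These sums contribute $O_P(\delta\sqrt n)=o_P(A)$. Hence (4.3) holds with
$$
W_0=-\rho\sum_j(b+b')^T(n_{j+}d_{j+}+n_{j-}d_{j-})-\frac{\delta^2}2\sum_ib^T\nabla^2\Psi(\eta_i)b,
$$
$$
W_j=-\delta\,b^T(n_{j+}d_{j+}-n_{j-}d_{j-}).
$$

Given the totals $n_{j+}+n_{j-}$, the differences $n_{j+}-n_{j-}$ are independent sums of uniform signs. By Chebyshev's inequality, we may work on an event of probability tending to one on which
$$
\max_{j,\sigma}|n_{j\sigma}-m|=o(m),\qquad\sum_j(n_{j+}-n_{j-})^2=\{2+o(1)\}mN. \tag{4.5}
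$$

Let $a=-(b+b')$ on $S_0$ and $a=b+b'$ on $S_1$. In both cases $a=\mathbf 1+o(1)$. Put
$$
\Gamma_j=a^T(n_{j+}d_{j+}+n_{j-}d_{j-}),\qquad\chi_j=\min(D_j,1)+0.0406 .
$$
Express $\Gamma_j$ and $W_j$ in terms of $d_{j+}+d_{j-}$ and $d_{j+}-d_{j-}$. For large $n$, uniformly in $j$, Lemma 4 and (4.5) give
$$
\Gamma_j\ge\{1-o(1)\}mD_j-\tfrac12|n_{j+}-n_{j-}|\sqrt{\chi_jD_j}\quad\text{on }S_0\cup S_1, \tag{4.6}
$$
$$
W_j^2\le\delta^2m^2\chi_jD_j\quad\text{on }S_1. \tag{4.7}
$$
If $D_j>0.0004$, the last term of (4.6) is $o(m)D_j$, and $\chi_j\le1.0406$. If $D_j\le0.0004$, then $\chi_j\le0.041$, and the arithmetic–geometric mean inequality bounds that term by $0.9mD_j+0.00285(n_{j+}-n_{j-})^2/m$. In both cases,
$$
\Gamma_j\ge0.9m\chi_jD_j-0.00285(n_{j+}-n_{j-})^2/m .
$$
Summing over $j$ and using (4.5), we obtain
$$
\rho\sum_j\Gamma_j\ge0.6\,\delta^2m^2\sum_j\chi_jD_j-0.004A. \tag{4.8}
$$

On $S_0$ we have $b=o(1)$, so
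$$
W_0=\rho\sum_j\Gamma_j-o(A)\ge-\{0.004+o(1)\}A .
$$

On $S_1$ we use $\mathbf 1^T\nabla^2\Psi(c_*)\mathbf 1=0.01\times0.99$. Also $\|\nabla^2\Psi(\eta_i)-\nabla^2\Psi(c)\|\lesssim|d_{j_i\sigma_i}|\lesssim D_{j_i}^{1/2}$. By (4.7) and (4.8),
$$
W_0+\frac12\sum_{j\ge1}W_j^2\le\{0.004-0.0099+o(1)\}A+\delta^2\sum_j\big(CmD_j^{1/2}-0.1m^2\chi_jD_j\big).
$$
Since $\chi_j\ge0.04$, each summand is bounded above by a constant. The last term is therefore at most $O(\delta^2N)=o(A)$.

Thus (4.4) holds with $a_0=0.0045$ and $a_1=0.0055$, contrary to Lemma 3. ∎

**Remark 1.** Theorem 3 does not conflict with the minimax theorem, which concerns joint priors on $(G,\beta)$. If $G$ and $\beta$ are independent under the prior, the posterior of $\beta$ is of the kind studied here. The theorem does not cover priors that make them dependent.

## 5. Best Bayesian Rate and Model Selection

We first apply Theorem 2 to priors that are optimal for estimation.

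**Corollary 1.** *Let $\kappa>0$. Consider the logistic model, or the unordered probit model with $\alpha>1/2$. If the posterior contracts at rate $n^{-\alpha/(2\alpha+1)}(\log n)^t$ for some $t\ge0$, then*
$$
R_n\gtrsim n^{-\gamma\nu_0}(\log n)^{-2\gamma t}.
$$
*This is polynomially slower than the minimax rate.*

*Proof.* Use Theorem 2, Proposition 1 and $\nu_0<\nu_1$. ∎

The corollary applies to the priors of Li and Ghosal (2018, Theorems 3 and 4), which average over the number of basis functions by marginal likelihood. Their entropy and prior mass bounds use the supremum norm of $\beta$. These bounds do not involve $G$ and are uniform over the Hölder ball, so their contraction rate holds uniformly over $\mathcal P$.

**Corollary 2.** *In the logistic model, let $\alpha\ge1/2$ or $\kappa\ge2$, and put $\nu_*=\min(\nu_1,\nu_2)$. The following statements hold up to logarithmic factors.*

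*(i) For $\nu_0\le\nu\le\nu_*$, the best risk among priors with contraction rate $n^{-(1-\nu)/2}$ is $n^{-\gamma\nu}$.*

*(ii) The best risk among all priors with a consistent posterior is $n^{-\gamma\nu_*}$. It equals the minimax rate if and only if $\alpha\ge\kappa/(2+\kappa)$.*

*Proof.* If $\alpha\ge1/2$, then $\nu_1\le\nu_3$. If $\kappa\ge2$, then $\nu_2\le\nu_3$. So Theorem 1 covers all $\nu\in[\nu_0,\nu_*]$. The lower bound in (i) is Theorem 2, and that in (ii) follows from Proposition 1 and Theorem 3. Finally, $\nu_1\le\nu_2$ is equivalent to $\alpha\ge\kappa/(2+\kappa)$. ∎

The prior of Theorem 1 can be tuned without knowing $\alpha$ or $\kappa$. Use half of the sample to compute the classifiers from (3.1) for all $L\le\log_2n$, with $\alpha$ replaced by each multiple of $1/\log n$ in $(0,\bar\alpha]$. Select the classifier with the fewest errors on the other half. That hold-out selection adapts to the margin was observed by Blanchard and Massart (2006).

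**Corollary 3.** *In the logistic model, if $\max\{1/2,\kappa/(2+\kappa)\}\le\alpha\le\bar\alpha$, the selected classifier has $R_n\lesssim n^{-\gamma\nu_1}(\log n)^{1+\kappa}$.*

*Proof.* Changing $\alpha$ by at most $1/\log n$ changes each $\tau_l$ by a bounded factor. So one of the $O(\log^2n)$ candidates satisfies the conditions of Theorem 1 with $\nu=\nu_1$. Apply Lemma 1 conditionally on the first half of the sample. ∎

**Remark 2.** The lower bounds concern the worst case over $\mathcal P$, and the distributions in their proofs change with $n$. When $\alpha<1/2$ and $0<\kappa<2$, Theorems 1–3 all hold, but they do not determine the best Bayesian rate. They place its exponent between $\gamma\nu_3$ and $\gamma\min(\nu_1,\nu_2)$. We have not proved Theorems 1 and 3 for the probit link, and we have not treated the ordered probit model with three or more classes.
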